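# A SHORT CONVERGENCE PROOF FOR THE LINEARIZATION METHOD FOR FUNCTIONALS OF DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Gaivoronski's convergence theorem for the linearization method on probability distributions. The objective may be nonconvex. The stationarity gap is shown to tend to zero when the objective has bounded, uniform directional derivatives, the subproblem errors tend to zero, and the objective values do not increase. One potential function handles all three of Gaivoronski's stepsize rules. The monotonicity of the values is automatic for two rules, and for the third if the objective is convex. For the third rule the original proof takes it for granted, and an example shows that the theorem is false without it. We also reprove the convergence of the cutting-plane version for strictly feasible convex problems.

## 1. INTRODUCTION

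This paper concerns the convergence of a numerical method for the problem

$$\min_{H\in G}\Psi(H), \tag{1}$$

$$G=\Big\{H:\int_X f^i(x)\,dH(x)\le 0,\ i=1,\dots,m\Big\}, \tag{2}$$

where $H$ ranges over probability distributions on $X\subset R^n$. The method was introduced by Gaivoronski [1] and extended to nonlinear constraints in [2]. It is of Frank–Wolfe type [3], with linear subproblems that are solved only approximately. The main result of [1], Theorem 3 there, says that the gap in the necessary optimality condition tends to zero along the whole sequence of iterates.

For convex objectives, convergence of the values follows from a scalar recursion [4,5]. For nonconvex ones, summing the descent inequality controls the best or the average gap [6,7], but not its limit. The usual way to obtain the limit has two stages. One finds a subsequence with vanishing gap, and then excludes oscillations by estimating the cost of each passage between two levels. This scheme is familiar from gradient methods [8], and is sometimes put into a lemma on sequences [9]. In [1] it takes three interlaced subsequences, estimates in a metric on distributions, and a separate argument for exact line search.

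The closest short arguments we know are the direct proofs of Barbălat-type lemmas [10,11] and of gradient convergence in [12, Corollary 4.12]. They avoid counting passages, but start from a convergent integral or series and a continuity estimate. Here the errors need not be summable, so the series would first have to be produced by truncation, and the continuity of the gap would still have to be estimated.

Like all these proofs, ours balances the decrease of the objective against the change of the gap. Two devices make it shorter.

1. We replace the gap by a difference quotient with a fixed increment. Its change in one iteration is controlled by an identity between mixtures, so no metric and no continuity estimate for the derivative is needed.
2. We subtract a multiple of the objective from this quotient. If the resulting bounded quantity were large at one late iteration, it would increase to infinity. This one induction replaces both stages of the usual proof, for all three stepsize rules.

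The whole proof of the main theorem is in Sections 2 and 3. Sections 4 and 5 recover the other two convergence theorems of [1]. No result of [1] is used.

One qualification is necessary. Inequality (14) of [1] asserts that the objective values do not increase, but for nonconvex $\Psi$ the third stepsize rule does not ensure this. We prove the theorem for that rule when the values do not increase, and a subsequential version in general. Section 6 shows that the unqualified statement is false.

## 2. STATIONARY DISTRIBUTIONS AND A BOUND ALONG SEGMENTS

Throughout, $G$ is nonempty and all integrals are assumed to be defined. As in [1], for $H,K\in G$ and $0\le\alpha\le1$ we suppose that

$$\Psi((1-\alpha)H+\alpha K)=\Psi(H)+\alpha D(H,K)+\tau(\alpha,H,K), \tag{3}$$

where $\tau(\alpha,H,K)=o(\alpha)$ and

$$D(H,K)=\int_X f^0(x,H)\,d(K-H)(x).$$

The *gap* at $H$ is

$$\gamma(H)=-\inf_{K\in G}D(H,K)\ge0, \tag{4}$$

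and $H$ is *stationary* if $\gamma(H)=0$.

**Lemma 1**

Let $f^0$ be bounded on $X\times G$, and put $B=2\sup|f^0|$. Then

$$|\Psi((1-\alpha)H+\alpha K)-\Psi(H)|\le B\alpha \tag{5}$$

for all $H,K\in G$ and $0\le\alpha\le 1$. In particular, $\Psi$ is bounded on $G$.

**Proof**

Put $H_a=(1-a)H+aK$. Apply (3) at $H_a$, once towards $K$ and once towards $H$. Since $K-H_a=(1-a)(K-H)$ and $H-H_a=-a(K-H)$, the function $a\mapsto\Psi(H_a)$ is differentiable on $[0,1]$, with derivative $\int f^0(x,H_a)\,d(K-H)$. Now (5) follows from the mean value theorem. ∎

## 3. CONVERGENCE OF THE LINEARIZATION METHOD

**Algorithm 1**

Start from $H^1\in G$. Iteration $s$ has two steps.

(i) Find $\bar H^s\in G$ with

$$D(H^s,\bar H^s)\le-\gamma(H^s)+\varepsilon_s. \tag{6}$$

(ii) Choose $\rho_s\in[0,1]$ and put

$$H^{s+1}=(1-\rho_s)H^s+\rho_s\bar H^s. \tag{7}$$

In [1] the direction $\bar H^s-H^s$ must also pass a descent test. This only restricts the choice in (i), and we shall not need it.

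Let $\psi_s(\alpha)=\Psi((1-\alpha)H^s+\alpha\bar H^s)$, and let $a_s$ minimize $\psi_s$ on $[0,1]$. Take $\alpha_s\in[0,1]$ with $\alpha_s\to0$ and $\sum\alpha_s=\infty$. The three stepsize rules of [1] are:

(a) $\rho_s=\alpha_s$ if $\psi_s(\alpha_s)\le\psi_s(0)$, and $\rho_s=0$ otherwise;

(b) $\rho_s=a_s$;

(c) $\rho_s=\min\{a_s,\alpha_s\}$.

Rules (a) and (c) give $\psi_s(\rho_s)\le\psi_s(\alpha_s)$. For rule (b), which does not involve $\alpha_s$, we set $\alpha_s\equiv1$. Then in all three cases $\rho_s\le\alpha_s$, $\sum\alpha_s=\infty$, and for each $t\in(0,1]$

$$\Psi(H^{s+1})\le\psi_s(\min\{\alpha_s,t\})\quad\text{for all large }s. \tag{8}$$

The values $\Psi(H^s)$ do not increase under (a) and (b). The same holds under (c) if $\Psi$ is convex.

**Theorem 1**

Assume the following.

1. The function $f^0$ is bounded on $X\times G$.
2. $\tau(\alpha,H,K)/\alpha\to0$ as $\alpha\to0$, uniformly in $H,K\in G$.
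3. $\varepsilon_s\to0$, and the stepsize follows (a), (b) or (c).

Then $\gamma(H^s)\to0$ along every subsequence on which $\Psi(H^s)$ tends to $\Psi_*=\liminf\Psi(H^s)$. In particular, if the values $\Psi(H^s)$ do not increase, then $\gamma(H^s)\to0$.

**Proof**

Write $\Psi_s=\Psi(H^s)$. Fix $c>0$, and choose $t\in(0,1]$ so that $|\tau(\alpha,\cdot,\cdot)|\le c\alpha$ for $\alpha\le t$. Define

$$\Gamma_s=\frac1t\sup_{K\in G}\big[\Psi(H^s)-\Psi((1-t)H^s+tK)\big].$$

By (3), $|\Gamma_s-\gamma(H^s)|\le c$, and by (5), $\Gamma_s\le B$.

1\. *The quotient changes slowly.* From (7),

$$(1-t)H^{s+1}+tK=(1-\rho_s)\big[(1-t)H^s+tK\big]+\rho_s\big[(1-t)\bar H^s+tK\big].$$

So by (5), each of the two terms inside the supremum changes by at most $B\rho_s$ in one iteration. Hence

$$\Gamma_{s+1}\ge\Gamma_s-2B\alpha_s/t. \tag{9}$$

2\. *A large quotient forces descent.* Let $s$ be so large that (8) holds and $\varepsilon_s\le c$. If $\Gamma_s\ge4c$, then $D(H^s,\bar H^s)\le-2c$ by (6). Since $\min\{\alpha_s,t\}\ge t\alpha_s$, (8) and (3) give

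$$\Psi_{s+1}\le\Psi_s-ct\alpha_s. \tag{10}$$

3\. *The potential.* Put $\mu=(1+2B/t)/(ct)$ and

$$V_s=\Gamma_s-\mu(\Psi_s-\Psi_*).$$

By the definition of $\Psi_*$, we have $V_s\le\Gamma_s+c\le B+c$ for all large $s$. If $V_s\ge5c$ for a large $s$, then $\Gamma_s\ge4c$, and (9) and (10) give

$$V_{s+1}\ge V_s+\alpha_s .$$

By induction $V_s\to\infty$, which is impossible. Thus $V_s<5c$ for all large $s$, and so

$$\gamma(H^s)\le6c+\mu(\Psi_s-\Psi_*).$$

Since $c$ is arbitrary, the theorem follows. ∎

The main theorem of [1] is now immediate. Let $v$ be any metric that induces the weak topology on distributions.

**Theorem 2** (Theorem 3 of [1])

Assume the following.

1. $X$ is compact and $f^1,\dots,f^m$ are continuous.
2. $\tau(\alpha,H,K)/\alpha\to0$ uniformly in $H,K\in G$.
3. $f^0(x,H)$ is continuous in $x$, and $|f^0(x,H)-f^0(x,K)|\le L\,v(H,K)$ for $x\in X$ and $H,K\in G$.
4. $\varepsilon_s\to0$.
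5. The stepsize follows (a) or (b), or it follows (c) and the values $\Psi(H^s)$ do not increase.

Then $\gamma(H^s)\to0$, and every weak limit point of $H^s$ is stationary.

**Proof**

The set $G$ is weakly compact, so $v$ is bounded on it, and assumption 3 makes $f^0$ bounded. Theorem 1 gives $\gamma(H^s)\to0$.

Let $H^s\to H^*\in G$ along a subsequence. On it, $f^0(\cdot,H^s)$ converges uniformly to the continuous function $f^0(\cdot,H^*)$. Hence for every $K\in G$,

$$D(H^*,K)=\lim D(H^s,K)\ge-\lim\gamma(H^s)=0. \qquad ∎$$

**Remark.** The proof in [1] uses the estimate $v(H^{s+1},H^s)\le C\rho_s$. This holds for the Lévy–Prokhorov metric, but can fail for other admissible metrics, such as its square root. The proof above covers every $v$.

## 4. TRACKING THE LINEAR SUBPROBLEM BY CUTTING PLANES

We next show that one cutting-plane step per iteration is enough to obtain $\varepsilon_s\to0$. Write $f=(f^1,\dots,f^m)$. For a sequence of functions $f^0_s$ on $X$ and for $u\in R^m_+$, put

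$$z_s=\inf_{H\in G}\int f^0_s\,dH,\qquad \varphi^s(u)=\inf_{x\in X}\big[f^0_s(x)+u\cdot f(x)\big].$$

Integrating against $H\in G$ shows that $\varphi^s(u)\le z_s$.

**Algorithm 2** (Algorithm 2a of [1])

Start from a finite set $S_0\subset X$ and a vector $u^0\in R^m_+$. Iteration $s$ has two steps.

(i) Find $x^s\in X$ with

$$f^0_s(x^s)+u^{s-1}\cdot f(x^s)\le\varphi^s(u^{s-1})+\eta_s, \tag{11}$$

where $\eta_s\to0$. Put $S_s=S_{s-1}\cup\{x^s\}$.

(ii) Find solutions $\bar H^s$ and $u^s$ of the dual pair of finite linear programs

$$w_s=\min_{H\in G,\ H(S_s)=1}\int f^0_s\,dH=\max_{u\in R^m_+}\min_{x\in S_s}\big[f^0_s(x)+u\cdot f(x)\big]. \tag{12}$$

**Theorem 3**

Assume the following.

1. $|f^0_s(x)|\le C$ and $\|f(x)\|\le C$ for all $s$ and $x$.
2. $\sup_x|f^0_{s+1}(x)-f^0_s(x)|\to0$.
3. For some $\kappa>0$, $\min_{x\in S_0}u\cdot f(x)\le-\kappa\|u\|$ for all $u\in R^m_+$.

Then $w_s-z_s\to0$. If in addition $X$ is compact, $f$ is continuous and the $f^0_s$ are equicontinuous, then $\sup_{u\in R^m_+}\varphi^s(u)-\varphi^s(u^s)\to0$.

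**Proof**

1\. The function maximized in (12) is at least $-C$ at $u=0$, and at most $C-\kappa\|u\|$ everywhere. So both programs are solvable, and $\|u^s\|\le2C/\kappa$ for $s\ge1$. Clearly $z_s\le w_s$.

2\. Fix $\delta>0$. Choose $N$ so that among any $N+1$ points of the ball of radius $2C/\kappa$, two are within $\delta$ of each other. For $s>N$, pick $s-N\le r<q\le s$ with $\|u^r-u^q\|\le\delta$.

The functions $f^0_{s-N},\dots,f^0_s$ differ uniformly by $o(1)$ as $s\to\infty$, and $x^{r+1}\in S_q\subset S_s$. Therefore (12) and (11) give

$$
\begin{aligned}
w_s&\le w_q+o(1)\le f^0_q(x^{r+1})+u^q\cdot f(x^{r+1})+o(1)\\
&\le\varphi^{r+1}(u^r)+C\delta+o(1)\le z_s+C\delta+o(1).
\end{aligned}
$$

This proves the first assertion.

3\. Under the additional assumptions, the functions $\ell_s=f^0_s+u^s\cdot f$ are uniformly equicontinuous. The distance from $x^{s+1}$ to $S_s$ tends to zero, since otherwise $X$ would contain an infinite uniformly separated set. Hence

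$$\sup_u\varphi^s(u)\le w_s=\min_{S_s}\ell_s\le\ell_s(x^{s+1})+o(1)\le\varphi^s(u^s)+o(1),$$

where the last inequality uses (11) and assumption 2. ∎

**Remark.** The second assertion is Theorem 4 of [1]. We have listed the uniform bound on $f^0_s$, which [1] treats as part of its continuity hypothesis. The use of compactness in parts 2 and 3 goes back to Kelley [13].

## 5. CONVERGENCE OF THE COMBINED ALGORITHM

Call $H$ *strictly feasible* if $\int f^i\,dH<0$ for $i=1,\dots,m$.

**Algorithm 3** (Algorithm 1a of [1])

Start from a strictly feasible $H^1$ with finite support $S_0$. Run Algorithm 1 with rule (c), taking $\bar H^s$ from iteration $s$ of Algorithm 2 with $f^0_s=f^0(\cdot,H^s)$.

The update is the mixture (7). The formula for the weights printed in [1] omits the factor $1-\alpha$ on some points, and we treat this as a misprint.

**Theorem 4** (Theorem 5 of [1])

Assume the following.

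1. $X$ is compact and $f$ is continuous.
2. $\Psi$ is convex and satisfies (3) with bounded $f^0$. (Boundedness follows from the standing assumptions of Section 5 of [1].)
3. There is a function $\lambda$ with $|\lambda|\le\Lambda<\infty$ such that, for $x\in X$ and $H,K\in G$,
$$|f^0(x,H)-f^0(x,K)|\le\Big|\int_X\lambda(y,H,K)\,d(H-K)(y)\Big|.$$
4. A strictly feasible distribution exists.

Then Algorithm 3 gives $\Psi(H^s)\to\inf_G\Psi$.

**Proof**

By assumption 3, $f^0$ changes by at most $2\Lambda\alpha$ when $H$ is replaced by $(1-\alpha)H+\alpha K$. The derivative formula in Lemma 1 then gives $|\tau(\alpha,H,K)|\le4\Lambda\alpha^2$. Also,

$$\sup_x|f^0_{s+1}(x)-f^0_s(x)|\le2\Lambda\alpha_s\to0.$$

Averaging $u\cdot f$ against $H^1$ verifies assumption 3 of Theorem 3. So (6) holds with $\varepsilon_s=w_s-z_s\to0$.

By convexity the values $\Psi(H^s)$ do not increase, and Theorem 1 gives $\gamma(H^s)\to0$. Convexity also gives $\Psi(K)\ge\Psi(H^s)+D(H^s,K)$ for all $K\in G$. Hence $\Psi(H^s)-\inf_G\Psi\le\gamma(H^s)\to 0$. ∎

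**Remark.** Assumption 4 serves to find $H^1$. The starting phase of [1] runs Algorithm 2 with $f^0_s=0$, $\eta_s=0$ and $u$ in the unit simplex. It stops when the max–min value in (12) is negative, and by linear programming duality $S_s$ then carries a strictly feasible distribution. Before it stops, $u^q\cdot f(x^{r+1})\ge0$ for $r<q$. But assumption 4 gives $u^r\cdot f(x^{r+1})\le-\kappa$ for a fixed $\kappa>0$. So the $u^s$ are uniformly separated in the simplex, and this phase is finite.

## 6. RULE (c) WITHOUT MONOTONICITY

It remains to justify the condition attached to rule (c) in Theorem 2. We use Whitney's theorem [14] (see also [15]): *for some $d$ there are a function $W\in C^2(R^d)$ and an arc $A\subset R^d$ such that $\nabla W=0$ on $A$, but $W$ is not constant on $A$.* A construction of Whitney type was used to obtain noncritical limit points of the subgradient method in [16].

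**Theorem 5**

There are a problem satisfying assumptions 1–3 of Theorem 2 and a run of Algorithm 1 with rule (c) such that $\varepsilon_s=0$ and $D(H^s,\bar H^s)<0$ for all $s$, but $\gamma(H^s)\not\to0$.

**Proof**

1\. *The problem.* After affine changes, $A$ lies in the unit ball and $W$ takes the values $4$ and $-4$ on $A$. Let $X=\{(y,\theta):\|y\|\le3,\ |\theta|\le1\}$, with the single constraint function $f^1\equiv-1$. Put

$$F(y,\theta)=\theta W(y)-\theta^2-M\max\{\|y\|^2-4,0\}^3,\qquad M=\max_X|\theta W(y)-\theta^2|.$$

Let $e(H)$ be the mean of $H$, and take $\Psi(H)=F(e(H))$ and $f^0(x,H)=\nabla F(e(H))\cdot x$. The function $F$ is $C^2$, and $e$ is Lipschitz in the Lévy–Prokhorov metric because $X$ is bounded. So assumptions 1–3 hold.

2\. *The run.* Choose $y_s\in A$ with $0<\|y_{s+1}-y_s\|\to0$, such that each of the values $W(y_s)=\pm4$ occurs infinitely often. Let the ray from $y_s$ through $y_{s+1}$ meet the sphere $\|y\|=3$ at $b_s$. Define $\alpha_s\in(0,1)$ by $y_{s+1}=y_s+\alpha_s(b_s-y_s)$. Since $2\le\|b_s-y_s\|\le4$, we have $\alpha_s\to0$ and $\sum\alpha_s=\infty$. Put

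$$p_s=W(y_s)-2\theta_s,\qquad\sigma_s=\operatorname{sign}p_s,\qquad\theta_{s+1}=\theta_s-\alpha_s(\sigma_s+\theta_s).$$

For given signs, $\theta_s$ is a nonconstant affine function of $\theta_1$. So by avoiding countably many values we can choose $\theta_1\in(-1,1)$ with all $p_s\ne0$. Then $|\theta_s|<1$ for all $s$.

Let $H^1$ and $\bar H^s$ be the unit masses at $(y_1,\theta_1)$ and $(b_s,-\sigma_s)$. Suppose that $e(H^s)=(y_s,\theta_s)$. Then $\nabla F(e(H^s))=(0,p_s)$, so $\bar H^s$ solves the linear subproblem exactly, and

$$-D(H^s,\bar H^s)=\gamma(H^s)=|p_s|(1+\sigma_s\theta_s)>0. \tag{13}$$

On $X$ we have $F\ge-M$ where $\|y\|\le2$, and $F<-M$ where $\|y\|=3$. So $a_s>\alpha_s$, rule (c) gives $\rho_s=\alpha_s$, and $e(H^{s+1})=(y_{s+1},\theta_{s+1})$.

3\. *The gap.* Suppose that $\gamma(H^s)\to0$. By (13), $\theta_s\to1$ along the indices with $W(y_s)=-4$, and $\theta_s\to-1$ along those with $W(y_s)=4$. So there are arbitrarily large $j$ with $\theta_j\ge\frac12>\theta_{j+1}$, and for these $p_j>0$. Let $l$ be the first index after $j$ with $\theta_l\le0$.

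Since $\nabla W(y_s)=0$, we have $W(y_{s+1})-W(y_s)=O(\alpha_s^2)$. If $p_s>0$ and $\theta_s>0$, then $\theta_s-\theta_{s+1}\ge\alpha_s$, and hence for large $s$

$$p_{s+1}-p_s\ge\theta_s-\theta_{s+1}>0.$$

By induction this holds for $j\le s<l$, and so $p_l\ge\theta_j-\theta_l\ge\frac12$. For large $j$ we also have $\theta_l\ge-2\alpha_{l-1}\ge-\frac12$. Now (13) gives $\gamma(H^l)\ge\frac14$, a contradiction. ∎

Every direction in this run is a strict descent direction. The descent test of [1] therefore rescues rule (c) only if it is read as requiring a decrease at the step actually taken. With that reading, Theorem 2 is the original theorem in full.
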